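# Distribution-Free Inference for Locally Private Quantile Regression: Certificates and Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a locally private confidence set for a quantile-regression coefficient must be if it is to cover under every distribution and at every sample size. Without privacy, this guarantee has no first-order cost in fixed dimension. Under one-report $\varepsilon$-local differential privacy ($\varepsilon$-LDP), it has a cost that is polynomial in the number $d$ of coefficients and persists as $n\to\infty$. At smooth laws with a design comparable to the uniform one, and for $\varepsilon\le1$, the optimal length for a contrast and the optimal diameter for the full vector have the orders

$$
\frac{d}{\sqrt{\log d}}\sqrt{\frac{\log(1/\alpha)}{n\varepsilon^2}}
\qquad\text{and}\qquad
\frac{d^{3/2}}{\log d}\sqrt{\frac{\log(1/\alpha)}{n\varepsilon^2}},
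$$

where $1-\alpha$ is the confidence level. The lower bounds hold for all sequentially interactive protocols. The upper bounds use one bit per user and certify curvature through a third-moment inequality. A single procedure that does not know the law attains these orders with $\log(d/\alpha)$ in place of $\log(1/\alpha)$. For the median without covariates, we find the exact cost at high confidence for every $\varepsilon$. It tends to the factor $(1+\sqrt3)/2$ as $\varepsilon\to0$.

## 1 Introduction

Quantiles admit confidence statements that need no distributional assumptions. Two order statistics cover a median under every law, and at smooth laws their distance is asymptotically the Wald length. For quantile regression (QR; Koenker and Bassett, 1978), residual signs also give finite-sample confidence regions (Chernozhukov, Hansen and Jansson, 2009).

Under local differential privacy (LDP), the server sees only randomized reports. Liu and Hu (2026a) show that one report per user can be decoded into an unbiased QR estimating-equation input. They obtain an asymptotically normal online estimator, together with confidence sets that avoid estimating the QR Hessian.

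These Hessian-free sets still assume that a nonsingular Hessian exists, and their coverage is a limit at each fixed law. The approach to that limit can be slow. In the hardest design of Liu and Hu, with $3\times10^8$ users, a nominal 95% divide-and-conquer interval for the intercept has coverage $0.006$, and the self-normalized ellipsoid has coverage $0.586$.

Guaranteed coverage requires the server to verify curvature at the scale of its confidence set. That curvature comes from the records within about $n^{-1/2}$ of the quantile hyperplane. A nonprivate analyst sees about $\sqrt n$ such records and learns their distribution. Under LDP their total probability is of the same order as the noise in an average of reports, however large $n$ is. This raises three questions.

> First, can one private report per user give coverage under every law, with root-$n$ width at regular laws?
>
> Second, how much wider than an asymptotic confidence set must such a set be?
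>
> Third, does a cost remain when there are no covariates?

We call a set with this coverage *honest*. Our contributions are as follows.

1. We construct an honest one-bit procedure whose width is root-$n$ at every regular law, with or without misspecification (Theorem 1).
2. We prove lower bounds for all sequential protocols (Theorem 2). For $\varepsilon\le1$, the two theorems determine the optimal width in $n$, $\varepsilon$, $d$ and $\alpha$, including the logarithms (Corollary 1).
3. For the median, we find the exact high-confidence constant for every $\varepsilon$, and a channel that attains it (Theorem 3).

The closest earlier work falls into three groups.

**Private quantile inference.** Liu et al. (2023), Cai, Hu and Wu (2026) and Liu and Hu (2026b) give asymptotic LDP inference for scalar quantiles. Chang, Jiang and Hu (2026) estimate a Hessian from private reports to form Wald regions. Finite-sample results exist for LDP rank error (Aamand et al., 2025), LDP bounded means (Waudby-Smith, Wu and Ramdas, 2023), and centrally private medians (Drechsler et al., 2022). These finite-sample problems have no nuisance coefficients.

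**Honest confidence sets.** Takatsu and Kuchibhotla (2025) construct uniformly valid sets for general stochastic optimization from raw data. Our benchmark, the smallest width at one law subject to coverage over a class, follows Low (1997) and Cai, Low and Xia (2013). Private estimation lower bounds (Duchi, Jordan and Wainwright, 2018) cannot give our rates, because at the laws considered here the estimation error is polynomially smaller than the honest width.

**Moment matching and private testing.** Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart (2017). Closest to our construction, Dagan and Feldman (2020) use nearly separated distributions on the cube with close Fourier coefficients to prove noninteractive learning lower bounds. We need the sharp size of the Fourier coefficients, integrated over a family of halfspaces. Our moment test combines random projections (Acharya, Canonne and Tyagi, 2020), random Fourier features (Rahimi and Recht, 2007), and Levin's multiscale allocation of samples (see Goldreich, 2014).

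Table 1 summarizes the comparison. We know of no earlier bounds on the width of honest LDP confidence sets for QR coefficients.

| Guarantee | One coefficient | Full vector |
|---|---|---|
| No privacy, honest (Proposition 3) | $O(1)$ | $O(\sqrt d)$ |
| LDP, asymptotic coverage (Section 3.3) | $O(1/\varepsilon)$ | $O(d/\varepsilon)$ |
| **LDP, honest (Corollary 1)** | $\Theta\big(d/(\varepsilon\sqrt{\log d})\big)$ | $\Theta\big(d^{3/2}/(\varepsilon\log d)\big)$ |

*Table 1. Order of $\sqrt n$ times the diameter in the simulation model of Liu and Hu (2026a), for fixed quantile and confidence levels, $d\ge2$ and $\varepsilon\le1$.*

Section 2 gives the procedure, Section 3 the main results, and Section 4 concludes. Proofs are in Appendices A–E.

## 2 Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

The records are i.i.d. copies of $(X,Y)\sim P$, with $X\in\mathcal X=\{1\}\times[-1,1]^p$ and $d=p+1$. Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=t\{\tau-\mathbf 1(t<0)\}$. A *target* $\beta^\star$ is any minimizer over $\mathbb R^d$ of $\mathbb E\{\rho_\tau(Y-X^\top\beta)-\rho_\tau(Y)\}$. Put

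$$
g_\beta(x,y)=x\{\mathbf 1(y\le x^\top\beta)-\tau\},\qquad m(\beta)=\mathbb E\,g_\beta(X,Y).
$$

Since $m(b)$ is a subgradient of the risk at $b$, every target of every law satisfies

$$
m(b)^\top(\beta^\star-b)\le0\qquad\text{for all }b\in\mathbb R^d. \tag{1}
$$

Throughout, $a$ is a prespecified unit vector, $0<\alpha\le1/10$, and

$$
L=\log(1/\alpha),\qquad \ell=\log(ed),\qquad c_\varepsilon=\frac{e^\varepsilon+1}{e^\varepsilon-1}.
$$

Norms of vectors and tensors are Euclidean. The letter $C$ denotes absolute constants. Limits in $n$ keep all other quantities fixed.

**Definition 1 (Sequential one-report protocol).** Each user sends one report, with values in a standard Borel space. Its kernel $Q$ may depend on public randomness and on all earlier reports. It must satisfy $Q(\cdot\mid o)\le e^\varepsilon Q(\cdot\mid o')$ for all records $o,o'$.

**Definition 2 (Honest set and optimal width).** A confidence set for $a^\top\beta^\star$, or for $\beta^\star$, is *honest* if it covers with probability at least $1-\alpha$ for every law on $\mathcal X\times\mathbb R$ and every target of that law. Let $\mathcal W_n^{a}(P)$ be the infimum of all $w$ such that some protocol has an honest set for $a^\top\beta^\star$ with $\Pr_P(\text{diameter}\le w)\ge1/2$. Define $\mathcal W_n^{\rm vec}(P)$ in the same way for $\beta^\star$.

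The *one-bit report* of a number $\varphi\in[-1,1]$ equals $\pm c_\varepsilon$ with probabilities $(1\pm\varphi/c_\varepsilon)/2$. It is $\varepsilon$-LDP and unbiased for $\varphi$.

### 2.2 A Dimension-Free Moment Test

A *feature* is a measurable map $\phi$ from records to a Euclidean unit ball. Let $P^\circ$ be a public reference measure with $P^\circ(\phi\ne0)\le1$. For a standard Gaussian vector $G$, define

$$
\Psi_G(z)=\tfrac12e^{\|z\|^2/2}\sin(G^\top z),\qquad \Delta(G)=\int\Psi_G(\phi)\,d(P-P^\circ).
$$

**Proposition 1 (Moment test).** For $0<\gamma\le1/3$ there is a test, based on one-bit reports of $n_0$ users, with the following properties.

1. If $\mathbb E_G\Delta(G)^2\le1/n_0$, it accepts with probability at least $1-\gamma$.
2. If $\|\int\phi\,d(P-P^\circ)\|>Cc_\varepsilon\sqrt{\log(1/\gamma)/n_0}$, it accepts with probability at most $\gamma$.

### 2.3 The Curvature Certificate

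Suppose that the target lies far from a fitted value, in direction $v$. Then the wedge between the two hyperplanes is almost empty. Among records just above the fitted hyperplane, $x^\top v$ is therefore essentially bounded by a small number $z>0$. A variable with mean zero, variance one and upper bound $z$ has third moment at most $z-1/z$. Missing curvature thus shows up as skewness, which can be tested without knowing $v$.

To make this precise, take a center $\hat\beta$, a finite measure $\hat\mu$ on $\mathcal X$ with $\hat H=\int xx^\top d\hat\mu\succ0$, and tolerances $\sigma>0$ and $\varrho\ge\delta:=\sqrt d\,\sigma$. Set

$$
\hat\lambda=\lambda_{\min}(\hat H),\quad
\hat\kappa=\hat H_{00}/\hat\lambda,\quad
\Gamma=\sqrt{\hat\kappa d/\ell},\quad
\omega=16\Gamma\delta+\varrho,\quad
R=8\Gamma\omega/\hat\lambda .
$$

Here $\hat H_{00}=\hat\mu(\mathcal X)$, and both $\hat\kappa$ and $\Gamma$ are at least one. The reference measure is $P^\circ(dx,dy)=\hat\mu(dx)\,dy$.

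For a record with residual $t=y-x^\top\hat\beta\neq0$, write $z=|t|/R$ and $A=1/(2\hat\kappa z)$. Let $\mathcal S$ be the set of records with $1\le A\le\sqrt{ed}$. Define $p_0,\dots,p_3$ by

$$
\sum_{j=0}^3p_js^j=(s-z)(s+A)^2=s^3+(2A-z)s^2+(A^2-2Az)s-A^2z .
$$

We use the features

$$
\phi_j=\frac{p_j\,\{\operatorname{sgn}(t)x\}^{\otimes j}}{4d^{3/2}}\mathbf 1_{\mathcal S}\quad(0\le j\le3),
\qquad
\phi^b=\frac{g_b-g_{\hat\beta}}{\sqrt d}.
$$

Their norms are at most one, because $|p_2|\le4\sqrt d$, $|p_1|\le3d$ and $|p_0|\le\sqrt d$ on $\mathcal S$. Finally, put $b_\pm=\hat\beta\pm\omega\hat H^{-1}a$.

**Proposition 2 (Certificate).** Let $P$ be any law, $\beta^\star$ a target, and $u=\beta^\star-\hat\beta$. Suppose that

$$
\|m(\hat\beta)\|\le2\varrho,\qquad |m(\hat\beta)^\top u|\le2\delta\|u\|+2\varrho^2/\hat\lambda, \tag{2}
$$

and that $\|\int\phi\,d(P-P^\circ)\|\le\sigma$ for $\phi=\phi_0,\dots,\phi_3,\phi^{b_+},\phi^{b_-}$. Then $\|u\|\le R$ and $|a^\top u|\le7\omega/\hat\lambda$.

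**Algorithm 1 (Honest locally private QR inference).** Form ten batches of $n_0=\lfloor n/10\rfloor$ users. For a large absolute constant $C_0$, put

$$
\sigma=C_0c_\varepsilon\sqrt{\log(14/\alpha)/n_0},\qquad \varrho=\delta\big(1+\sqrt{d/L}\big).
$$

1. On batch 1, compute the averaged estimator $\tilde\beta$ of Liu and Hu (2026a), with their one-bit channel $\mathsf{CQ}_X(2,1)$.
2. Partition $\mathcal X$ into at most $\log n$ cells whose diameters tend to zero, and split batch 2 evenly among them. For each cell $I$, estimate $\Pr(X\in I,\ |Y-X^\top\tilde\beta|\le n^{-1/4})/(2n^{-1/4})$ from one-bit reports. Let $\hat\mu$ place the positive part of this estimate at a point of $I$.
3. Split batch 3 evenly among the coordinates. Average one-bit reports of $g_{\tilde\beta}$ to obtain $\hat g$, and set $\hat\beta=\tilde\beta-\hat H^{-1}\hat g$.
4. On the other seven batches, apply Proposition 1 with $\gamma=\alpha/14$ to $\phi_0,\dots,\phi_3,\phi^{b_+},\phi^{b_-},\phi^{\tilde\beta}$.
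5. If all tests accept, return the interval $a^\top\hat\beta\pm7\omega/\hat\lambda$ and the ball of radius $R$ about $\hat\beta$.

Return the whole space if a test rejects, if $\hat H$ is singular, if $P^\circ(\phi\neq0)>1$ for a tested feature, or if $n$ is too small to carry out a step.

## 3 Asymptotic Properties

### 3.1 Assumptions and Main Results

The following conditions describe the laws at which width is evaluated. Coverage uses neither.

**Condition 1 (Regular law).** We have $\mathbb E|Y|<\infty$, and $\beta^\star$ is interior to a public compact convex set. Within some fixed distance of $x^\top\beta^\star$, the law of $Y$ given $X=x$ has a density $f(\cdot\mid x)$ that is bounded and Lipschitz, uniformly in $x$. With $\mu(dx)=f(x^\top\beta^\star\mid x)P_X(dx)$, the Hessian $H=\int xx^\top d\mu$ is positive definite.

**Condition 2 (Comparable design).** We have $\inf_xf(x^\top\beta^\star\mid x)>0$. The measure $\mu$ has a density with values in $[f_0,Bf_0]$, where $f_0>0$, relative to the uniform law on $\mathcal X$.

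Condition 1 is the population condition of Liu and Hu (2026a); their separation requirement follows from convexity. Under it, their Theorem 2 states that $\sqrt n(\tilde\beta-\beta^\star)$ has a centered Gaussian limit, for any fixed finite channel and step sizes proportional to $i^{-\gamma}$ with $1/2<\gamma<1$. We use this only to bound the width of procedures that do not know $P$. Their simulation model, with uniform covariates and independent logistic errors, satisfies Condition 2 with $B=1$.

Write $\lambda=\lambda_{\min}(H)$ and $\kappa=H_{00}/\lambda$.

**Theorem 1 (Coverage and attainable width).** Let $\varepsilon>0$.

(a) Algorithm 1 is $\varepsilon$-LDP and honest for every $n$. Under Condition 1, with probability at least $1-\alpha-o(1)$, its interval and ball have diameters at most

$$
C\,\frac{c_\varepsilon\sqrt\kappa}{\lambda}\,\frac d{\sqrt\ell}\sqrt{\frac{L+\ell}n}
\qquad\text{and}\qquad
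C\,\frac{c_\varepsilon\kappa}{\lambda}\,\frac{d^{3/2}}\ell\sqrt{\frac{L+\ell}n}.
$$

(b) For each $P$ satisfying Condition 1, there is an honest $\varepsilon$-LDP procedure that satisfies these bounds at $P$ with $L$ in place of $L+\ell$.

**Theorem 2 (Lower bound).** Under Conditions 1 and 2, for every $\varepsilon>0$ and every unit vector $a$,

$$
\liminf_{n\to\infty}\sqrt n\,\mathcal W_n^a(P)\ge\frac{\sqrt L}{CBf_0(e^\varepsilon-1)}\,\frac d{\sqrt\ell},
\qquad
\liminf_{n\to\infty}\sqrt n\,\mathcal W_n^{\rm vec}(P)\ge\frac{\sqrt L}{CBf_0(e^\varepsilon-1)}\,\frac{d^{3/2}}\ell .
$$

The bounds remain true if coverage is required only at laws $P'$ that satisfy Condition 1, have the covariate law of $P$, obey $1/(2d)\le dP'/dP\le2^d$, and have a linear conditional $\tau$-quantile whenever $P$ does.

Thus a known design and correct specification do not remove the cost. The alternatives in the proof have conditional densities that vary on the scale $n^{-1/2}$, but near the quantile these densities stay bounded away from zero and infinity as $n$ grows.

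Condition 2 gives $\lambda\ge f_0/3$ and $\kappa\le3B$, so the two theorems match.

**Corollary 1 (Optimal width).** Under Conditions 1 and 2, for $\varepsilon\le1$ and all sufficiently large $n$,

$$
\mathcal W_n^a(P)\asymp\frac{d}{\sqrt{\log(ed)}}\,\frac{\sqrt{\log(1/\alpha)}}{f_0\,\varepsilon\sqrt n},
\qquad
\mathcal W_n^{\rm vec}(P)\asymp\frac{d^{3/2}}{\log(ed)}\,\frac{\sqrt{\log(1/\alpha)}}{f_0\,\varepsilon\sqrt n},
$$

with constants depending only on $B$. Algorithm 1 attains both orders at all such laws when $\alpha\le1/d$. In general it is within a factor of order $\sqrt{1+\ell/L}$.

### 3.2 The Exact Constant for the Median

When $p=0$ and $\tau=1/2$, the channel of Liu and Hu is binary randomized response. The Wald interval for its averaged estimator has length $z_{1-\alpha/2}\,c_\varepsilon/(f_0\sqrt n)$, where $f_0$ is the density at the median and $z_{1-\alpha/2}$ is the normal quantile.

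**Theorem 3 (Median).** Let $p=0$, $\tau=1/2$ and $\varepsilon>0$, and assume Condition 1. Then

$$
\lim_{\alpha\downarrow0}\ \liminf_{n\to\infty}\frac{\mathcal W_n^{\rm vec}(P)}{z_{1-\alpha/2}\,c_\varepsilon/(f_0\sqrt n)}
=\frac{1+\sqrt{e^{2\varepsilon}+2e^\varepsilon}}{1+e^\varepsilon},
$$

and the same holds with $\limsup$. The constant is approached by procedures that do not depend on $P$.

The constant exceeds one for every finite $\varepsilon$. It tends to $(1+\sqrt3)/2\approx1.366$ as $\varepsilon\to0$, and to one as $\varepsilon\to\infty$. Dividing the users between the two endpoints would cost a factor $\sqrt2$. The optimal channel does better by sometimes asking whether the record lies below, inside or above the candidate interval.

### 3.3 Comparison with Asymptotic and Nonprivate Inference

The cost disappears if either honesty or privacy is dropped.

Consider asymptotic coverage in the simulation model, where $H=f_0\operatorname{diag}(1,1/3,\dots,1/3)$. The $j$th coordinate of $\hat H^{-1}g_{\tilde\beta}$ is bounded by $3/f_0+o_p(1)$, and its conditional mean is $\tilde\beta_j-\beta_j^\star+o_p(n^{-1/2})$. Averaging rescaled one-bit reports of it gives an asymptotically valid interval of length $O\{c_\varepsilon/(f_0\sqrt n)\}$. Step 3 of Algorithm 1 similarly gives a ball of diameter $O\{dc_\varepsilon/(f_0\sqrt n)\}$.

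The decoded inputs of $\mathsf{CQ}_X(2,1)$ have covariance at most $dc_\varepsilon^2I$, so the intervals built from them have length $O\{\sqrt d\,c_\varepsilon/(f_0\sqrt n)\}$. For $\varepsilon\le1$, Theorem 2 shows that no recalibration or diagnostic can make them honest without lengthening them by a factor of order $\sqrt{d/\log d}$.

For comparison, we record the nonprivate situation, which follows from standard arguments. Let $\Omega_0=\operatorname{Var}(g_{\beta^\star})$.

**Proposition 3 (Raw records).** Without privacy there is an honest interval whose length under Condition 1 is

$$
2z_{1-\alpha/2}\big(a^\top H^{-1}\Omega_0H^{-1}a/n\big)^{1/2}+o_p(n^{-1/2}).
$$

There is also an honest ball of diameter at most $\{2+o_p(1)\}\lambda^{-1}\sqrt{d/(\alpha n)}$.

## 4 Concluding Remarks

One private report per user suffices for distribution-free QR inference at the root-$n$ rate. The width is governed by the difficulty of excluding a flat direction of the risk. For this reason, even an interval for one coefficient pays for all the others.

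The results hold for each fixed $d$ as $n\to\infty$, and the constants in Algorithm 1 are not tuned for practice. Two questions remain open. We do not know whether a single procedure can avoid the factor $\sqrt{1+\ell/L}$ at all laws simultaneously. Also, Theorems 1(b) and 2 give the dependence on $d$ for every fixed $\varepsilon$, but they differ by a factor of order $e^\varepsilon$ when $\varepsilon$ is large.

## Appendix A. Proofs for the Test and the Certificate

### A.1 Proof of Proposition 1

First take $\gamma=1/3$. Put $\zeta=Kc_\varepsilon/\sqrt{n_0}$, where $K$ is a large absolute constant. For each $j\ge0$ with $4\cdot16^j\le n_0$, draw $2\cdot8^j$ independent Gaussian vectors $G$. Assign $\lfloor n_0/(4\cdot16^j)\rfloor$ users to each, and estimate $\Delta(G)$ from their one-bit reports of $\Psi_G(\phi)\in[-1,1]$. This uses at most $n_0$ users. Reject if some estimate at level $j$ exceeds $2\zeta5^j$ in absolute value.

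By Hoeffding's inequality, the probability that some estimate at some level $j$ has error above $\zeta5^j$ is at most

$$
\sum_j4\cdot8^j\exp\{-K^2(25/16)^j/16\}\le1/6 .
$$

If $\mathbb E\Delta^2\le1/n_0$, the probability that some drawn $G$ has $|\Delta(G)|>\zeta5^j$ is at most $\sum_j2\cdot8^j/(K^225^j)\le1/6$. This proves the first property.

For the second, suppose that the acceptance probability exceeds $1/3$. We claim that

$$
\Pr\nolimits_G(|\Delta|>3\zeta5^j)<8^{-j}\qquad\text{for all }j\ge0 .
$$

A violation at a level in use would bound the acceptance probability by $e^{-2}+1/6<1/3$. At the other levels, $3\zeta5^j\ge3K/2>2\ge|\Delta|$. This proves the claim.

Since $5^{5/4}<8$, the claim gives $\|\Delta\|_{L^{5/4}}\le C\zeta$. Gaussian integration by parts gives $\mathbb E\{G\Psi_G(z)\}=z/2$. By Hölder's inequality, every unit vector $v$ therefore satisfies

$$
v^\top\!\int\phi\,d(P-P^\circ)=2\,\mathbb E\{v^\top G\,\Delta(G)\}\le2\|v^\top G\|_{L^5}\|\Delta\|_{L^{5/4}}\le C\zeta .
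$$

For general $\gamma$, take a majority vote over $\lceil18\log(1/\gamma)\rceil$ disjoint groups. If there are fewer users than groups, always accept. The second property is then vacuous, because $\|\int\phi\,d(P-P^\circ)\|\le2$. ∎

### A.2 Proof of Proposition 2

Suppose that $\|u\|>R$. Put $v=u/\|u\|$, $s=\operatorname{sgn}(t)\,x^\top v$, and

$$
F=(s-z)(s+A)^2\mathbf 1_{\mathcal S}=4d^{3/2}\sum_{j=0}^3\langle\phi_j,v^{\otimes j}\rangle .
$$

Under $P^\circ$, the odd powers of $s$ integrate to zero by symmetry in $t$. On $\mathcal S$ we have $z\le A/2$ and $A^2z\hat H_{00}=\hat\lambda A/2$. Hence

$$
\int F\,dP^\circ=\int_{\mathcal S}\{(2A-z)v^\top\hat Hv-A^2z\hat H_{00}\}\,dt
\ge\hat\lambda\int_{\mathcal S}A\,dt=\frac{\hat\lambda R\ell}{2\hat\kappa}=\frac{4d\omega}\Gamma .
$$

The four moment conditions give $\int F\,dP\ge4d\omega/\Gamma-16d\delta$.

On the other hand, $(s+A)^2\le(1+\sqrt e)^2d\le8d$ on $\mathcal S$. The function $v^\top(g_{\hat\beta+Rv}-g_{\hat\beta})$ is nonnegative, and it equals $s$ whenever $s>z$. Thus $F\le8d\,v^\top(g_{\hat\beta+Rv}-g_{\hat\beta})$. By (1), $v^\top m(\hat\beta+Rv)\le0$. Using (2), we obtain

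$$
\int F\,dP\le8d\Big(2\delta+\frac{2\varrho^2}{\hat\lambda R}\Big)=16d\delta+\frac{2d\varrho^2}{\Gamma\omega}.
$$

The two bounds imply $4\omega\le32\Gamma\delta+2\varrho=2\omega$, a contradiction. So $\|u\|\le R$.

Next, $\int\phi^b\,dP^\circ=\hat H(b-\hat\beta)/\sqrt d$. Therefore $m(b_\pm)=m(\hat\beta)\pm\omega a+r_\pm$ with $\|r_\pm\|\le\delta$, and in particular $\|m(b_\pm)\|\le3\omega$. By (1),

$$
m(b_\pm)^\top u\le m(b_\pm)^\top(b_\pm-\hat\beta)\le3\omega^2/\hat\lambda .
$$

Together with (2) and $\delta R\le\omega^2/(2\hat\lambda)$, this gives

$$
\omega|a^\top u|\le3\omega^2/\hat\lambda+3\delta R+2\varrho^2/\hat\lambda\le7\omega^2/\hat\lambda .\qquad∎
$$

## Appendix B. Proof of Theorem 1

Each user sends one $\varepsilon$-LDP bit, which proves privacy.

**Coverage.** Fix any law and target, and condition on batches 1 and 2. The vector

$$
u_0=\beta^\star-\tilde\beta+\hat H^{-1}m(\tilde\beta)
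$$

is now fixed. The error $N=m(\tilde\beta)-\hat g$ has independent, centered, sub-Gaussian coordinates with variance proxy at most $2dc_\varepsilon^2/n_0$. For large $C_0$, with probability at least $1-\alpha/2$,

$$
\|N\|\le\varrho,\qquad |N^\top u_0|\le\delta\|u_0\| .
$$

Since $u=\beta^\star-\hat\beta=u_0-\hat H^{-1}N$, these bounds imply $|N^\top u|\le\delta\|u\|+2\varrho^2/\hat\lambda$.

By Proposition 1, outside a further event of probability $\alpha/2$, every accepted feature satisfies $\|\int\phi\,d(P-P^\circ)\|\le\sigma$. For $\phi^{\tilde\beta}$ this reads $\|m(\hat\beta)-N\|\le\delta$. Thus, if all tests accept, (2) holds and Proposition 2 gives coverage. Otherwise the output is the whole space.

**Width.** Assume Condition 1. Then $\tilde\beta-\beta^\star=O_p(n^{-1/2})$. The errors of the cell estimates in step 2, as estimates of $\mu(I)$, sum to $O_p(n^{-1/4}\log^{3/2}n)$. Hence $\hat\mu\to\mu$ in probability in the bounded-Lipschitz metric, and $\hat H\to H$. The diameters $14\omega/\hat\lambda$ and $2R$ then satisfy the stated bounds, because

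$$
\omega\le Cc_\varepsilon\sqrt{dL/n}\,\big(\sqrt{\hat\kappa d/\ell}+\sqrt{d/L}\big).
$$

It remains to show that the tests accept. The quantities $R$, $\hat\beta-\beta^\star$ and $b_\pm-\beta^\star$ are $O_p(n^{-1/2})$. So each feature vanishes outside a slab $|y-x^\top\beta^\star|\le O_p(n^{-1/2})$, and $P^\circ(\phi\ne0)\to0$ in probability. Define

$$
\chi_G(x)=\sqrt n\int\Psi_G\{\phi(x,y)\}\,dy .
$$

The Lipschitz condition on the density gives, uniformly in $G$,

$$
\sqrt n\,\Delta(G)=\int\chi_G\,d(\mu-\hat\mu)+o_p(1).
$$

The bounded-Lipschitz norm of $\chi_G$ is $(1+\|G\|)O_p(1)$. For $\phi_j$, this follows by integrating over $t$ instead of $y$. For $\phi^b$, it follows from $\chi_G(x)=\sqrt n\,x^\top(b-\hat\beta)\Psi_G(x/\sqrt d)$. Therefore $n\,\mathbb E_G\Delta(G)^2\to0$ in probability. By Proposition 1, all tests accept with probability at least $1-\alpha/2-o(1)$.

**Part (b).** Skip steps 1–3. Take $\hat\beta$ and $\hat\mu$ to be the target and the measure $\mu$ of the given law $P$, and set $\varrho=\delta$. In place of $\phi^{\tilde\beta}$, test $g_{\hat\beta}/\sqrt d$ against the reference measure $P$ itself, under which it has mean zero.

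Under any true law, the moment condition for this feature says $\|m(\hat\beta)\|\le\delta$, which implies (2). So the procedure is honest. Under $P$, the new test has $\Delta\equiv0$, and the other six are handled as above. Finally, $\omega\le17\Gamma\delta$ gives the stated widths. ∎

## Appendix C. Proof of Theorem 2

We nearly empty the wedge between two hyperplanes, in a random direction, while keeping all Fourier coefficients of the perturbation small.

### C.1 From Local Perturbations to Alternatives

Fix a set $J$ of $k$ slope coordinates. Under the uniform law on $\mathcal X$, let $\xi\in\{\pm1\}^J$ be the signs of these coordinates. Let $Z$ collect their magnitudes and all other coordinates. For a function $\varphi$ on $\mathcal X$, put

$$
\hat\varphi(S)=\mathbb E_\xi\Big(\varphi\prod_{j\in S}\xi_j\Big),\qquad
\|\varphi\|_*=\mathbb E_Z\max_{S\subseteq J}|\hat\varphi(S)|\le\mathbb E|\varphi| .
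$$

For $v\in\{\pm1\}^J$, let $v\odot x$ be $x$ with its $J$-coordinates multiplied by $v$.

Fix $u\in\mathbb R^d$. A *profile* is a bounded measurable function $\nu(x,t)\ge0$ that equals one for all large $|t|$. Its *cost* is

$$
\mathcal C(\nu)=\int\|\nu(\cdot,t)-1\|_*\,dt+\|\Lambda\|_*,\qquad \Lambda(x)=\int_0^{x^\top u}\nu(x,t)\,dt .
$$

**Lemma 1.** Assume Conditions 1 and 2. Let $\nu$ be a profile that equals one when $|t-x^\top u|\le\eta$, for some $\eta>0$. Let $0<h=O(n^{-1/2})$. For large $n$ there are laws $P_v$ satisfying Condition 1, with the covariate law of $P$ and with targets $\beta^\star+h\,v\odot u$. For uniformly distributed $v$, and uniformly over protocols, the transcript laws satisfy

$$
\mathbb E_v\operatorname{KL}(\mathbb P\,\|\,\mathbb P_v)\le nh^2\{2Bf_0(e^\varepsilon-1)\,\mathcal C(\nu)\}^2+o(1).
$$

*Proof.* Let $U=Y-X^\top\beta^\star$, $f_x=f(x^\top\beta^\star\mid x)$ and $\tau_x=P(U\le0\mid x)$. By Conditions 1 and 2, $\tau_x$ is bounded away from zero and one. Choose $T>\sup_x|x^\top u|+\eta$ such that $\nu=1$ for $|t|>T$.

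On $|U|\le hT$, set $dP_v/dP=\nu(v\odot x,U/h)$. On each of the two tails $\pm U>hT$, let $dP_v/dP$ be a function of $x$. These two functions are determined by requiring conditional mass one and

$$
P_v\{U\le h\,x^\top(v\odot u)\mid x\}=\tau_x. \tag{3}
$$

The masses added to the tails are $-hf_x\varphi_\pm(v\odot x)+O(h^2)$, where

$$
\varphi_-=\int_{-T}^0(\nu-1)\,dt+\Lambda,\qquad \varphi_+=\int_0^T(\nu-1)\,dt-\Lambda .
$$

So $dP_v/dP=1+O(h)$ on the tails, and $P_v$ is a probability law.

By (3), the estimating equation of $P_v$ vanishes at $\beta^\star+h\,v\odot u$, and correct specification is preserved. Within distance $h\eta$ of the new hyperplane the conditional density is that of $P$. Hence Condition 1 holds.

For $|\psi|\le1$, Parseval's identity conditional on $Z$, followed by Minkowski's inequality, gives

$$
\Big\|\int\psi(x)\,\varphi(v\odot x)\,\mu(dx)\Big\|_{L^2(v)}\le Bf_0\|\varphi\|_* . \tag{4}
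$$

Let $q(x,U)$ satisfy $|q|\le1$, and let $q_\pm(x)$ be its conditional means on the two tails under $P$. Up to $O(h^2)$, the integral $\int q\,d(P_v-P)$ equals

$$
h\int\Big[\int q(x,ht)\{\nu(v\odot x,t)-1\}\,dt-\sum_\pm q_\pm(x)\varphi_\pm(v\odot x)\Big]\mu(dx).
$$

By (4),

$$
\Big\|\int q\,d(P_v-P)\Big\|_{L^2(v)}\le2Bf_0h\,\mathcal C(\nu)+O(h^2). \tag{5}
$$

Now fix a history. Let $r(\cdot\mid o)$ be the density of the next report given the record $o$, relative to the law of that report under $P$. Privacy gives $|r-1|\le e^\varepsilon-1$. The likelihood ratio of the report is $1+D_v$, where $D_v=\int(r-1)\,d(P_v-P)$. Under $P$, the variable $D_v$ has mean zero and is uniformly $O(h)$.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the conditional divergence is at most $\mathbb ED_v^2$. Average over $v$ using (5), and sum by the chain rule. The averaging is valid because the law of the history under $\mathbb P$ does not depend on $v$. ∎

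### C.2 Nearly Uniform Distributions on a Halfspace

Put $w_j=|x_j|/\sqrt k$ for $j\in J$, and $s(\xi)=\sum_jw_j\xi_j$. Thus $\sum_jw_j^2\le1$. In this subsection, implicit constants are absolute, and densities are relative to the uniform law of $\xi$.

**Lemma 2.** There is an absolute constant $c_0>0$ such that the following holds for all large $k$, with probability at least $1-k^{-3}$ over $w$. There are probability densities $\pi_c$, $c\ge-c_0$, equal to one for $c>3\sqrt{\log k}$, such that

$$
b(c):=\max_{S\ne\emptyset}|\hat\pi_c(S)|+\mathbb E_\xi\{\pi_c\mathbf 1(s>c)\}
$$

satisfies

$$
\int_{-\theta}^\infty b(c)\,dc\le C\big(\theta^2k^{-1/2}+k^{-3/2}\log k\big),\qquad0\le\theta\le c_0 .
$$

*Proof.* **Step 1: a narrow bump.** Let $\psi(y)=2\pi k(1-k|y|)_+$. Then $\psi(y)=\int K_0(\zeta)e^{i\zeta y}d\zeta$, where

$$
K_0(\zeta)=\Big\{\frac{\sin(\zeta/2k)}{\zeta/2k}\Big\}^2,\qquad \int K_0=2\pi k .
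$$

We work on the event that

$$
\sum_jw_j^2\ge\frac14,\qquad
\int_{|\zeta|>\sqrt k/2}K_0(\zeta)\prod_j\max(|\cos\zeta w_j|,|\sin\zeta w_j|)\,d\zeta\le k^{-2}. \tag{6}
$$

The first condition fails with probability at most $e^{-k/72}$, by Hoeffding's inequality. For the second, let $V$ be uniform on $[0,1]$. The function $y\mapsto\mathbb E\max(|\cos yV|,|\sin yV|)$ is continuous, is below one for $y>0$, and tends to $2\sqrt2/\pi$ at infinity. Its supremum $r_0$ over $y\ge1/2$ is therefore below one. By Markov's inequality, the second condition fails with probability at most $2\pi k^3r_0^k$.

Set $K(\zeta)=K_0(\zeta)\mathbf 1(|\zeta|\le\sqrt k/2)\prod_j\cos\zeta w_j$. This function is even, satisfies $0\le K\le e^{-\zeta^2/8}$, and is at least $1/4$ on $[-1,1]$. By (6), uniformly in $S$ and $y$,

$$
\mathbb E_\xi\Big\{\psi(s-y)\prod_{j\in S}\xi_j\Big\}
=\int K(\zeta)e^{-i\zeta y}\prod_{j\in S}(i\tan\zeta w_j)\,d\zeta+O(k^{-2}). \tag{7}
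$$

On the support of $K$,

$$
|\tan\zeta w_j|\le\min(1,2|\zeta|/\sqrt k),\qquad \tan\zeta w_j=\zeta w_j+O(|\zeta|^3k^{-3/2}).
$$

Take $|y|\le2c_0$ with $c_0$ small. Taylor expansion in $y$ shows that $I_y=\mathbb E_\xi\psi(s-y)\asymp1$ and that

$$
m_1=I_y^{-1}\!\int K\zeta\sin(\zeta y)\,d\zeta\asymp y,\qquad
m_2=I_y^{-1}\!\int K\zeta^2\cos(\zeta y)\,d\zeta\asymp1 ,
$$

where $m_1$ has the sign of $y$. By (7), the density $D_y=\psi(s-y)/I_y$ has coefficients

$$
\hat D_y(S)=O(k^{-3/2})+
\begin{cases}
m_1w_j,&S=\{j\},\\
-m_2w_jw_{j'},&S=\{j,j'\},\\
0,&|S|\ge3 .
\end{cases} \tag{8}
$$

It is supported on $|s-y|<1/k$.

**Step 2: the densities.** Let $C_1$ be a large absolute constant, and put $c_*=1/(C_1\sqrt{\log k})$. We treat four ranges of $c$.

(i) For $-c_0\le c\le C_1k^{-1/2}$, take $\pi_c=D_{c-1/k}$. By (8), $b(c)\le C(|c|k^{-1/2}+k^{-1})$.

(ii) For $C_1k^{-1/2}<c\le c_*$, take $y=c/2$. Put $z=m_2/m_1\asymp1/c$ and $q=m_1^2/m_2\asymp c^2$. The choice of $C_1$ ensures $8\sqrt{\log k}\le z\le\sqrt k$. Hence

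$$
\pi_c=\frac{D_y+q\prod_j(1-zw_j\xi_j)}{1+q}
$$

is a probability density. The product has Fourier coefficients $\prod_{j\in S}(-zw_j)$. Since $qz=m_1$ and $qz^2=m_2$, it cancels the main terms of (8) in degrees one and two. In higher degrees it contributes at most $q(z/\sqrt k)^3\le Ck^{-3/2}/c$.

The bump has no mass on $s>c$. Under the product density, $s$ has mean at most $-z/4$, so Hoeffding's inequality gives $\Pr(s>c)\le e^{-z^2/32}\le k^{-2}$. Therefore $b(c)\le Ck^{-3/2}/c$.

(iii) For $c_*<c\le3\sqrt{\log k}$, take $\pi_c=\pi_{c_*}$. Then $b(c)\le Ck^{-3/2}\sqrt{\log k}$.

(iv) For larger $c$, take $\pi_c=1$. Then $b(c)\le e^{-c^2/2}$.

Integrating these four bounds, and using $2\theta/k\le\theta^2k^{-1/2}+k^{-3/2}$, proves the lemma. ∎

### C.3 Completion of the Proof

Suppose first that $k=\lfloor p/2\rfloor$ exceeds a large absolute constant. Let $J$ consist of the $k$ slopes with the smallest $|a_j|$. Let $a'$ be $a$ with these coordinates set to zero, so that $\|a'\|^2\ge1/2$. Put

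$$
\vartheta=\sqrt{(\log k)/k},\qquad u=k^{-1/2}\mathbf 1_J+\vartheta a' .
$$

Then $\|v\odot u\|\ge1$ for all $v$. By symmetry, $a^\top(v\odot u)\ge\vartheta/2$ for at least half of the vectors $v$.

We have $x^\top u=s(\xi)+\theta$, where $\theta=\vartheta x^\top a'$ depends only on $Z$. Under the uniform law, $\mathbb E\theta^2\le\vartheta^2$, and Hoeffding's inequality gives $\Pr(|\theta|>c_0)\le k^{-3}$. When $|\theta|\le c_0$ and (6) holds, define

$$
\nu(x,t)=\begin{cases}\pi_{t-\theta}(\xi),&t>0,\\ \pi_{\theta-t}(-\xi),&t\le0.\end{cases}
$$

For all other $Z$, set $\nu=1$.

The integral defining $\Lambda$ includes a point $t>0$ only if $s>t-\theta$, and a point $t<0$ only if $-s>\theta-t$. So each good $Z$ contributes at most $2\int_{-|\theta|}^\infty b(c)\,dc$ to the cost. The other values of $Z$ have probability at most $2k^{-3}$, and each contributes at most $\sup|x^\top u|\le C\sqrt k$. Lemma 2 gives $\mathcal C(\nu)\le Ck^{-3/2}\log k$.

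We make two adjustments. First, replace $\nu$ by $(1-1/d)\nu+1/d$. This adds at most $\|x^\top u\|_*/d\le(k^{-1/2}+\vartheta)/d$ to the cost. Second, reset $\nu$ to one where $|t-x^\top u|\le4^{-k}$. Since $\nu\le2^k$, this adds at most $4\cdot2^{-k}$. The resulting profile satisfies the hypothesis of Lemma 1, takes values in $[1/d,2^k]$, and has cost at most

$$
\bar{\mathcal C}=Ck^{-3/2}\log k .
$$

For large $n$, the laws $P_v$ therefore belong to the restricted class in Theorem 2. Choose

$$
h=\frac{\sqrt{L/n}}{20Bf_0(e^\varepsilon-1)\,\bar{\mathcal C}} .
$$

By Lemma 1, for any protocol, some $v$ with $a^\top(v\odot u)\ge\vartheta/2$ satisfies $\operatorname{KL}(\mathbb P\,\|\,\mathbb P_v)\le L/50+o(1)$.

Suppose that an honest set for the contrast has diameter below $h\vartheta/2$ with $\mathbb P$-probability at least $1/2$. Consider the event that it is this short and contains $a^\top\beta^\star$. This event has probability at least $2/5$ under $\mathbb P$ and at most $\alpha$ under $\mathbb P_v$. Data processing gives

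$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P_v)\ge\tfrac25L-\log2\ge L/20,
$$

a contradiction for large $n$. Thus $\mathcal W_n^a\ge h\vartheta/2$. The same argument gives $\mathcal W_n^{\rm vec}\ge h$. These are the claimed bounds.

For bounded $p$, repeat the testing argument with $J=\emptyset$, $u=a$, $\nu\equiv1$ and $\bar{\mathcal C}=1$. Both widths are then at least $h$. ∎

## Appendix D. Proof of Theorem 3

The proof solves a max–min design problem in the manner of Chernoff (1959), using the extremal channels of Kairouz, Oh and Viswanath (2016). Take $\beta^\star=0$, and put

$$
r=e^\varepsilon-1,\quad E=e^\varepsilon+1,\quad S=\sqrt{E^2-1},\quad
b=\frac{S-1}{S+1},\quad \sigma_*=\frac{S+1}{2r},\quad \delta_n=\sqrt{2L/n}.
$$

Since $z_{1-\alpha/2}\sim\sqrt{2L}$, we must show that the optimal width is asymptotic to $2\sigma_*\delta_n/f_0$.

Two cut points $y_-<y_+$ define the cells $(-\infty,y_-]$, $(y_-,y_+]$ and $(y_+,\infty)$. Let $q=(q_1,q_2,q_3)$ be the densities of a report given the three cells, and put $\bar q=(q_1+q_3)/2$. For vectors whose coordinates sum to zero, define

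$$
\mathcal I(x,y)=\int\frac{(q\cdot x)(q\cdot y)}{\bar q},\qquad d_+=(-b,\,b-1,\,1),\qquad d_-=(1,\,b-1,\,-b).
$$

**An inequality for all channels.** We claim that

$$
S^2(q_3-q_1)^2/4+(q_2-\bar q)^2\le r^2\bar q^2 .
$$

Among nonnegative vectors, this inequality defines a convex cone. By privacy, it suffices to check $q\in\{1,e^\varepsilon\}^3$. If $q_1\ne q_3$, both sides equal $r^2E^2/4$. If $q_1=q_3$, then $|q_2-\bar q|\le r\le r\bar q$.

The sum $(q\cdot d_+)^2+(q\cdot d_-)^2$ equals $2(1-b)^2$ times the left side, and $(1-b)r=1/\sigma_*$. Hence

$$
\mathcal I(d_+,d_+)+\mathcal I(d_-,d_-)\le2/\sigma_*^2 . \tag{9}
$$

**Lower bound.** Fix $u_\pm>0$ with $u_++u_-<2\sigma_*$. Choose $y_\pm$ such that $P(Y\le y_\pm)=1/2\pm u_\pm\delta_n$. Obtain $P_\pm$ by adding $u_\pm\delta_nd_\pm$ to the cell probabilities, keeping the conditional laws within cells. All three probabilities stay positive for large $n$, and $y_\pm$ is a median of $P_\pm$.

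Let $\Lambda_\pm=\log(d\mathbb P/d\mathbb P_\pm)$ for the transcript. Each increment has the form $-\log(1+x)$, where $x=O(\delta_n)$ has conditional mean zero under $\mathbb P$. Its conditional mean is therefore $\frac12u_\pm^2\delta_n^2\{\mathcal I(d_\pm,d_\pm)+o(1)\}$, and its conditional variance is $O(\delta_n^2)$. Both estimates are uniform over channels. By (9),

$$
\Lambda_+/u_+^2+\Lambda_-/u_-^2\le2L/\sigma_*^2+o(1)+M_n,
$$

where $M_n$ is a centered martingale with variance $O(L)$.

Let $\mathcal E$ be the event that an honest set lies in $(y_-,y_+)$. Since $\mathbb P_\pm(\mathcal E)\le\alpha$, a change of measure gives

$$
\mathbb P\{\mathcal E,\ \Lambda_\pm\le(1-\eta)L\}\le e^{-\eta L}.
$$

Also $u_+^{-2}+u_-^{-2}\ge8/(u_++u_-)^2>2/\sigma_*^2$. For a sufficiently small fixed $\eta>0$, Chebyshev's inequality now yields

$$
\limsup_n\mathbb P(\mathcal E)\le2e^{-\eta L}+O(1/L),
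$$

which tends to zero with $\alpha$.

Fix $w<2\sigma_*$. For large $n$, any set containing zero with diameter at most $w\delta_n/f_0$ lies in one of finitely many such intervals. The corresponding grid of pairs $(u_-,u_+)$ depends on neither $n$ nor $\alpha$. An honest set misses zero with probability at most $\alpha$. So for small $\alpha$ and large $n$, it is this short with probability below $1/2$.

**An optimal channel.** With probability $\pi=(E+1)(S-1)/\{S(S+1)\}$, apply ternary randomized response to the cell. Here $\pi\le1$, because $E\le S+1$. Otherwise, apply binary randomized response to the indicator of cell 1 or of cell 3, each with probability $1/2$. These choices are public.

The ternary channel has the form

$$
\frac{r^2}{E+1}\Big\{\frac2E(x_1y_1+x_3y_3)+x_2y_2\Big\},
$$

and the binary channel for cell $j$ has the form $4r^2x_jy_j/E^2$. The mixture therefore has

$$
\mathcal I(x,y)=\frac{r^2\{2x_1y_1+(S-1)x_2y_2+2x_3y_3\}}{S(S+1)} .
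$$

It follows that $\mathcal I(x,d_+)=x_3/\sigma_*^2$ and $\mathcal I(x,d_-)=x_1/\sigma_*^2$. Hence the bounded decoders

$$
D_\pm=\tfrac12+\sigma_*^2\,(q\cdot d_\pm)/\bar q
$$

are unbiased for the probabilities of cells 3 and 1, respectively, under every law. Their variances tend to $\sigma_*^2$ as the cell probabilities tend to $(1/2,0,1/2)$.

**Upper bound.** Fix $\eta\in(0,1/2)$. Use $\lfloor\eta n\rfloor$ users to compute $\tilde\beta$ and $\hat f=\hat\mu(\mathcal X)$, as in steps 1 and 2 of Algorithm 1. Apply the channel above to the remaining $n'$ users, with

$$
y_\pm=\tilde\beta\pm(1+3\eta)\sigma_*\delta_n/\hat f .
$$

We use Theorem 4 of Maurer and Pontil (2009). For $n'$ i.i.d. variables in $[0,1]$ with sample variance $V$, with probability at least $1-\gamma$ the mean exceeds the sample mean by at most

$$
\sqrt{2V\log(2/\gamma)/n'}+\frac{7\log(2/\gamma)}{3(n'-1)} .
$$

After rescaling, apply this to $D_\pm$ with $\gamma=\alpha/2$. Return $[y_-,y_+]$ if $\hat f>0$ and both upper confidence bounds are below $1/2$. Otherwise return $\mathbb R$. If both outer cells have probability below $1/2$, every median lies in $[y_-,y_+]$. So the procedure is honest.

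Under $P$, each upper confidence bound equals

$$
\frac12-(1+3\eta)\sigma_*\delta_n+\sigma_*\sqrt{\frac{2\log(4/\alpha)}{(1-\eta)n}}+\frac{Z_n}{\sqrt n},
$$

where $Z_n$ has a limit law that does not depend on $\alpha$. Since $(1-\eta)^{-1/2}\le1+\eta$, the limiting probability of returning $[y_-,y_+]$ tends to one as $\alpha\to0$. Letting $\eta\to0$ completes the proof. ∎

## Appendix E. Proof of Proposition 3

Put $l=\log n$, $r=3l^2/\sqrt n$ and $\gamma=l^{-2}/\sqrt n$. Use $\lceil n/l\rceil$ records for the ordinary QR estimator $\tilde\beta$. Use as many again for $\hat H$, the average of $XX^\top\mathbf 1(|Y-X^\top\tilde\beta|\le n^{-1/4})/(2n^{-1/4})$. Condition on both, and let $m_n(b)$ be the average of $g_b$ over the other $n'$ records. Return the whole space unless all of the following hold:

- $\hat H\succeq l^{-1}I$ and $\|m_n(\tilde\beta)\|\le l/\sqrt n$;
- the slab $|y-x^\top\tilde\beta|\le\sqrt d\,r$ has empirical mass at most $n^{-1/3}$;
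- $\sup_{\|b-\tilde\beta\|\le r}\|m_n(b)-m_n(\tilde\beta)-\hat H(b-\tilde\beta)\|\le\gamma$.

If the slab has probability above $2n^{-1/3}$, the second check fails with probability $1-o(1)$. Otherwise we use the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1). It bounds the expected uniform error of empirical means by a constant, depending on the VC dimension, times $n^{-1/2}$ times the $L^2$ norm of the envelope. For the class $\{g_b-g_{\tilde\beta}:\|b-\tilde\beta\|\le r\}$, this bound is $O(n^{-2/3})=o(\gamma)$.

Under Condition 1, $\tilde\beta-\beta^\star=O_p(\sqrt{l/n})$ and $\hat H-H=O_p(n^{-1/4})$. So all checks pass with probability tending to one.

Now let the law be arbitrary, and put $b_0=\tilde\beta-\hat H^{-1}m(\tilde\beta)$. Outside an event whose probability is uniformly $o(1)$, passing the checks implies

$$
\|b_0-\tilde\beta\|\le2r/3,\qquad \|m(b)-\hat H(b-b_0)\|\le2\gamma\quad\text{for }\|b-\tilde\beta\|\le r .
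$$

Then $(b-b_0)^\top m(b)>0$ on the sphere $\|b-b_0\|=3l\gamma$. By (1), every target is within $3/(l\sqrt n)$ of $b_0$.

Center both sets at $\tilde\beta-\hat H^{-1}m_n(\tilde\beta)$, which is unbiased for $b_0$. Fix $\alpha'<\alpha$, and let $\hat s$ be the sample standard deviation of $a^\top\hat H^{-1}g_{\tilde\beta}$. Take the half-length and the radius to be

$$
\frac{z_{1-\alpha'/2}(\hat s+1/l)+3/l}{\sqrt{n'}}
\qquad\text{and}\qquad
\frac{\lambda_{\min}(\hat H)^{-1}\sqrt{d/\alpha'}+3/l}{\sqrt{n'}} .
$$

Both sets have coverage at least $1-\alpha'-o(1)$, uniformly over laws. For the ball, this is Chebyshev's inequality. For the interval, the summands are bounded by $l\sqrt d$. Apply the Berry–Esseen theorem if their standard deviation is at least $l^{-2}$, and Chebyshev's inequality otherwise.

Finally, let $\alpha'\uparrow\alpha$ slowly enough with $n$, and return the whole space for small $n$. This gives honesty and the stated widths. ∎
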